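# An Integral Test for Fairness of Acknowledgment-Based Stochastic Approximation in Multiaccess Communications

Claude

*Autonomous unpublished manuscript*

*Abstract*—Acknowledgment-based control strategies are considered for $N$ saturated stations sharing a collision channel. A station remembers only its transmission probability $u$, and one strategy must serve for every $N$. The relative step size $\epsilon(u)$ is assumed to be smooth, nondecreasing, and slowly varying at zero, and the bias term is assumed to have bounded variation. It is shown that bounded traffic and a mean wait of order $N$ are possible only if $\int_0\epsilon(u)\,du/u$ is finite. For Hajek's strategy, in which the step size is constant, the mean wait is infinite for all large $N$. Conversely, if the integral is small enough, an explicit bias term yields asymptotically equal shares and throughput $e^{-1}$, in time average. Within this class of strategies, and for smooth, nondecreasing, slowly varying $T$, a settling time of $O(NT(N))$ slots is achievable if and only if $\sum_n T(2^n)^{-1/2}$ converges. Thus $N\log^{2+\delta}N$ is achievable and $N\log^2N$ is not. No differential equation, diffusion, or independence approximation is used.

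## I. INTRODUCTION

IF $N$ BUSY STATIONS on a slotted ALOHA channel use a common transmission probability, the best choice is $1/N$. When $N$ is unknown, this probability must be learned. Hajek and van Loon [7] used multiplicative updates driven by feedback that all stations hear. Hajek [6, Example 2] then gave a strategy in which a station learns only the fate of its own packets. It has a small constant step size $\epsilon$ and a bias term that penalizes large probabilities. He proved global stability of the differential equation obtained when $N$ is fixed and $\epsilon$ tends to zero. He also found numerically that the tuning of his strategies depends on $N$, tried a square-root bias with little gain, and called for alternatives [6, Sect. III-A].

Tang, Heydaryan, and Luo [10] extended the method by making the equilibrium contention level a monotone function of $N$, which the stations invert. Their convergence theorem is for fixed $N$ and requires the receiver to broadcast the contention level; acknowledgment feedback is treated by simulation. Feldmann, Götte, and Scheideler [4] obtained approximately equal probabilities for unknown $N$, in a time bound of about $N^3$ rounds, using a server that sends numerical values to the stations. Exponential backoff needs only acknowledgments, and under an independence approximation its throughput can approach $e^{-1}$ [8]. It can, however, starve individual stations [9], and Combes, Mathieu, and Bonald [3] give conditions under which its Markov chain is not positive recurrent.

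Stations that do not know $N$ cannot choose $\epsilon$ to suit it. We therefore reverse the order of limits in [6], fixing the strategy and letting $N$ grow. *Can a single acknowledgment-based strategy, whose only memory is the transmission probability, be fair for every $N$? If so, how quickly can it settle?*

We show that Hajek's strategy is not fair for every $N$, however small its step size and whichever of his bias terms the stations share. The remedy is to let the step size shrink with the transmission probability. Under mild regularity conditions we determine how fast it must shrink and which settling times are possible. We know of no earlier strategy of this kind for which both fairness and throughput $e^{-1}$ have been proved as $N$ grows.

The answer has a simple informal explanation. A station learns about $N$ through the success probability of its packets, so the bounded range of this probability must be divided among the infinitely many octaves $2^n\le N<2^{n+1}$. If an octave is allotted an interval of length $\Gamma$, about $\Gamma^{-2}$ acknowledgments, or $N\Gamma^{-2}$ slots, are needed to recognize it. The lengths must be summable, as in Kraft's inequality. The difficulty is that the success probability is itself a random process, correlated with the states of the stations. We remove it from the comparison of two stations by a change of variable.

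Several ingredients have precedents. Dividing a fixed budget among the octaves of an unknown population is familiar in contention resolution (see, e.g., [1]). Bender *et al.* [2] use a step size of order $1/\log(\text{window})$ to obtain constant throughput with little listening, in a model with ternary feedback and departing packets. One of our Lyapunov functions is of the Volterra type used in ecology [5] and in passivity analyses of flow control [11].

The strategies and the change of variable are introduced in Section II. Necessary conditions are proved in Section III, and strategies that meet them are constructed in Section IV. Constant and logarithmic step sizes are treated in Section V.

## II. STRATEGIES WITH A VARIABLE STEP SIZE

There are $N\ge2$ stations, each of which always has a packet. Let $\Delta=1-e^{-1}$. Given the past, the stations transmit independently in slot $k$, station $j$ with probability $f_j=f_j(k)\in(0,\Delta]$. Let $U_j$ be the indicator that $j$ transmits, and $I_j$ the indicator that it transmits alone. We consider strategies of the form

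$$
f_j(k+1)=\min\{\Delta,\ f_j(1+\epsilon(f_j)G_j)\},\qquad G_j=e(1-f_j)I_j-(1+A(f_j))U_j. \tag{2.1}
$$

The step size $\epsilon$ and the bias $A$ are functions on $(0,\Delta]$ that do not depend on $N$. Constant $\epsilon$ gives [6, Example 2] for identical stations, with $A$ in place of $\alpha A_j$.

Any deterministic rule that changes $f_j$ only after a transmission, and gives a larger value after a success than after a collision, can be written as (2.1). The real restrictions are the following, which are assumed throughout.

- C.1) $\epsilon$ is positive, nondecreasing, and continuously differentiable, and $\rho(u)=u\epsilon'(u)/\epsilon(u)$ tends to zero as $u\to0$.
- C.2) $A$ has finite total variation, and $\sup_u\epsilon(u)(1+A(u))<1$.

Let $h(z)=z+z^{-1}-2$. We measure performance by the cost

$$
d(f)=\frac1N\sum_jh(Nf_j)=\sum_jf_j+\frac1{N^2}\sum_j\frac1{f_j}-2. \tag{2.2}
$$

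Here $Z=\sum_jf_j$ is the traffic intensity, and $1/f_j$ is the mean wait until station $j$ next transmits. Bounded cost thus means bounded traffic and an average wait of order $N$.

Small cost means more. By the Schwarz inequality, $\sum_j|f_j-1/N|\le\sqrt{d(d+2)}$. By coupling the transmissions, the throughputs $S_j=f_j\prod_{i\ne j}(1-f_i)$ then satisfy

$$
\sum_j\left|S_j-N^{-1}(1-1/N)^{N-1}\right|\le2\sqrt{d(d+2)}.
$$

The right side is concave in $d$. Hence, if the average cost tends to zero as $N$ grows, the throughput tends to $e^{-1}$ and is asymptotically evenly divided.

Write $\langle F\rangle_t=t^{-1}\sum_{k<t}EF(f(k))$. The *long-run cost*, which may depend on $f(0)$, is

$$
d_N=\limsup_{t\to\infty}\langle d\rangle_t .
$$

The *settling time* $\tau_N$ is the least $\tau\ge1$ such that $\langle d\rangle_t\le1/20$ for all $t\ge\tau$ and all initial vectors with $\min_jf_j(0)\ge1/(2N)$. It is infinite if there is no such $\tau$. Some lower bound on $f_j(0)$ is needed, since a silent station learns nothing. Any number of stations may start at $\Delta$.

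We use the notation

$$
\epsilon_N=\epsilon(1/N),\qquad m=N/\epsilon_N,\qquad p=\prod_i(1-f_i).
$$

The drift of a function $F$ is $\mathcal DF(f)=E[F(f(k+1))-F(f)\mid f(k)=f]$. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $t$, or the state.

By C.1, $\bar\rho=\sup\rho$ is finite, $\epsilon(\lambda u)/\epsilon(u)\to1$ as $u\to0$ for each $\lambda>0$, and

$$
1\le\epsilon(v)/\epsilon(u)\le\min\{(v/u)^{\bar\rho},\ C(v/u)^{1/2}\},\qquad u\le v. \tag{2.3}
$$

By C.2, the factor $1+\epsilon(f_j)G_j$ always lies in $[1/\Lambda,\Lambda]$ for some constant $\Lambda$. In particular, $f_j(k)\ge\Lambda^{-k}f_j(0)$, so all expectations taken below at fixed times are finite.

Our change of variable is

$$
w_j=H(f_j),\qquad H(u)=\int_u^\Delta\frac{ds}{s^2\epsilon(s)}.
$$

Monotonicity of $\epsilon$ and l'Hôpital's rule give

$$
u\epsilon(u)H(u)\le1,\qquad \lim_{u\to0}u\epsilon(u)H(u)=1. \tag{2.4}
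$$

Let $\xi_j$ be the increment of $w_j$ in one slot, and let $g_j=\mathcal Dw_j$.

*Lemma 1:* We have $|\xi_j|\le CU_j/f_j$, so that $|g_j|\le C$ and $E[\xi_j^2\mid f]\le C/f_j$. There are functions $a,b$ of finite total variation, and a bounded function $r$ with $r(0+)=0$, such that

$$
|g_j-a(f_j)+b(f_j)p|\le\epsilon(f_j)r(f_j). \tag{2.5}
$$

If $0\le A\le1$ and $\epsilon\le1/4$, then the truncation at $\Delta$ never acts, we may take $\Lambda=2$, and

$$
|g_j-A(f_j)+ep-1|\le C\epsilon(f_j). \tag{2.6}
$$

In this case the constants $C$ depend only on $\bar\rho$.

*Proof:* Let $u=f_j$. The new probability $u'$ lies in $[u/\Lambda,\Lambda u]$, and $|u'-u|\le C\epsilon(u)uU_j$. The bound on $\xi_j$ follows from (2.3).

If the truncation does not act, the mean value theorem gives

$$
\xi_j=\frac{1/u'-1/u}{\epsilon(\tilde u)}=-\frac{\epsilon(u)}{\epsilon(\tilde u)}\cdot\frac{G_j}{u(1+\epsilon(u)G_j)} \tag{2.7}
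$$

for some $\tilde u$ between $u$ and $u'$. The ratio $\epsilon(u)/\epsilon(\tilde u)$ differs from one by at most $C\epsilon(u)\sup_{s\le\Lambda u}\rho(s)$.

Given $U_j=1$, the variable $G_j$ equals $G^+=e(1-u)-1-A(u)$ with probability $p/(1-u)$, and $G^-=-1-A(u)$ otherwise. With the ratio replaced by one, the mean of (2.7) is therefore $a(u)-b(u)p$, where

$$
a=\frac{1+A}{1+\epsilon G^-},\qquad b=\frac{e}{(1+\epsilon G^+)(1+\epsilon G^-)}.
$$

These functions have finite total variation. This proves (2.5) for $u\le\Delta/\Lambda$. For larger $u$, $\epsilon(u)$ is bounded away from zero, and $r$ can be taken to be a large constant.

Under the additional assumptions, $|G_j|\le2$ and $u\epsilon G^+\le u\epsilon e(\Delta-u)\le\Delta-u$. Thus (2.7) always applies. Since $a=1+A+O(\epsilon)$ and $b=e+O(\epsilon)$, (2.6) follows. ∎

## III. NECESSARY CONDITIONS

*Proposition 1:* Consider any strategy (2.1) satisfying C.1 and C.2.

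a) If initial vectors can be chosen so that $\limsup_Nd_N<\infty$, then

$$
\int_0^\Delta\frac{\epsilon(u)}u\,du<\infty. \tag{3.1}
$$

b) The settling times satisfy

$$
\sum_{n\ge1}\left(\frac{2^n}{\tau_{2^n}}\right)^{1/2}<\infty. \tag{3.2}
$$

Choose a finite measure $\mu$ on $(0,\Delta]$ such that $|a(u)-a(v)|+|b(u)-b(v)|\le\mu([u,v])$ for $u<v$. The amount of variation available near $1/N$ is measured by

$$
\Gamma_N=\int\min\{Ns,\ 1/(Ns)\}\,\mu(ds).
$$

Summing two geometric series under the integral yields

$$
\sum_n\Gamma_{2^n}\le4\mu((0,\Delta])<\infty. \tag{3.3}
$$

*Lemma 2:* Let $g_0=a(1/N)-b(1/N)p$. For each $K$ there is a sequence $\eta_N\to0$ such that, whenever $\langle d\rangle_t\le K$,

$$
\frac1N\sum_j\langle|g_j-g_0|\rangle_t\le(K+2)\Gamma_N+\eta_N\epsilon_N.
$$

*Proof:* Choose $j$ and $k<t$ uniformly at random, and put $z=Nf_j(k)$. Then $E[z+1/z]\le K+2$. By Markov's inequality, a given $s$ lies in the closed interval between $1/N$ and $z/N$ with probability at most $(K+2)\min\{Ns,1/(Ns)\}$. Integration against $\mu$ bounds the contribution of $a$ and $b$ by $(K+2)\Gamma_N$.

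By (2.3), the error term in (2.5) is at most $C\epsilon_N(1+\sqrt z)\,r(z/N)$. On $\{z\le\sqrt N\}$, the factor $r(z/N)$ tends uniformly to zero. On the complement, $1+\sqrt z\le2zN^{-1/4}$. The mean error is therefore $o(\epsilon_N)$, uniformly for fixed $K$. ∎

The next lemma says that the available variation must be enough to offset the noise.

*Lemma 3:* For each $K$ there are $C_K$ and $N_K$ such that, if $N\ge N_K$ and $d_N<K$ for some initial vector, then $\epsilon_N\le C_K\Gamma_N$.

*Proof:* Constants in this proof may depend on $K$. Let

$$
\psi(x)=\sqrt{x^2+m^2},\qquad \Psi=N^{-2}\sum_{i,j}\psi(w_i-w_j).
$$

Expand the increment of each summand to first order. Since $|\psi'|\le1$, the linear terms contribute at least $-(2/N)\sum_j|g_j-g_0|$ to $\mathcal D\Psi$. The remainders are nonnegative by convexity.

Suppose that $d(f)\le2K$, and put $M=4K+4$. Then $Z\le M$, and at least half of the stations satisfy $1/M\le Nf_j\le M$. Call these stations regular. For distinct regular $i$ and $j$, consider two events:

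- $i$ transmits alone;
- $i$ and some other regular station transmit, while $j$ is silent.

Since $1-u\ge e^{-2u}$ on $[0,\Delta]$, each event has probability at least $c/N$ for large $N$. Since $G^+-G^-\ge1$, we have $|G_i|\ge1/2$ on one of them. On that event $\xi_j=0$ and, by (2.7), $|\xi_i|\ge cN$.

Both $w_i$ and $w_j$ are at most $Cm$ before and after the slot, and $\psi''\ge c/m$ on $[-Cm,Cm]$. The mean remainder for this pair is thus at least $cN^{-1}N^2/m=c\epsilon_N$. Consequently, in every state,

$$
\mathcal D\Psi\ge c\epsilon_N1\{d\le2K\}-\frac2N\sum_j|g_j-g_0|.
$$

For large $t$ we have $\langle d\rangle_t\le K$, and hence $\langle1\{d\le2K\}\rangle_t\ge1/2$. Lemma 2 gives

$$
t^{-1}E\Psi(f(t))\ge(c/2-2\eta_N)\epsilon_N-2(K+2)\Gamma_N. \tag{3.4}
$$

It remains to show that, for fixed $N$, the left side has lower limit zero. By Lemma 1 and the boundedness of $\langle1/f_j\rangle_t$, we have $Ew_j(t)^2=O(t^2)$. Also, $\sum_jE[1/f_j(t)]$ is bounded along some sequence $t\to\infty$, and $w_j^{2/3}\le C/f_j$ by (2.3) and (2.4). Along that sequence, Hölder's inequality gives

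$$
Ew_j(t)\le\left(Ew_j(t)^{2/3}\right)^{3/4}\left(Ew_j(t)^2\right)^{1/4}=O(\sqrt t).
$$

Since $\Psi\le m+(2/N)\sum_jw_j$, the lemma follows from (3.4). ∎

*Lemma 4:* For all large even $N$, $\ \tau_N\ge cm/(\Gamma_N+\epsilon_N)$.

*Proof:* Suppose that $t=\tau_N$ is finite, and put $\theta=t(\Gamma_N+\epsilon_N)/m$. Divide the stations into pairs $(i,j)$, and start each pair at $f_i=1/(2N)$, $f_j=2/N$. Select a pair uniformly at random, and let $X(k)=w_i(k)-w_j(k)$.

By (2.4), $X(0)=(3/2+o(1))m$. If $Nf_i$ and $Nf_j$ both lie in $[2/3,3/2]$, then $X\le(5/6+o(1))m$. Thus, for large $N$,

$$
|X(k)-X(0)|<m/2\quad\text{implies}\quad h(Nf_i(k))+h(Nf_j(k))\ge1/6. \tag{3.5}
$$

Separate $X$ into its drift and martingale parts. Since $\langle d\rangle_t\le1/20$, Lemmas 1 and 2 give, for $k\le t$,

$$
E|X(k)-X(0)|\le Ct(\Gamma_N+\epsilon_N)+C\sqrt{tN}\le Cm(\theta+\sqrt\theta).
$$

If the right side were at most $m/8$, the hypothesis of (3.5) would hold with probability at least $3/4$. Then $Ed(f(k))\ge\frac12\cdot\frac34\cdot\frac16=\frac1{16}$ for every $k<t$, contrary to the definition of $\tau_N$. Hence $\theta\ge c$. ∎

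*Proof of Proposition 1:* Under the hypothesis of a), Lemma 3 and (3.3) show that $\sum_n\epsilon(2^{-n})<\infty$. This is equivalent to (3.1), since $\epsilon$ is monotone.

For b), let $N=2^n$ be large, with $\tau_N$ finite. Lemma 3 applies with $K=1$, so $\epsilon_N\le C\Gamma_N$. Lemma 4 then gives $\tau_N\ge cN/\Gamma_N^2$, and (3.2) follows from (3.3). ∎

## IV. ONE STRATEGY FOR EVERY $N$

Suppose now that (3.1) holds. We choose the bias

$$
A(u)=\left(\int_0^u\frac{\epsilon(s)}s\,ds\right)^{1/2} \tag{4.1}
$$

and write $A_N=A(1/N)$. Multiplying $\epsilon$ by a small constant makes $A(\Delta)$ as small as desired without changing $\bar\rho$.

*Proposition 2:* Let $\epsilon$ satisfy C.1 and (3.1), and let $A$ be given by (4.1). There are $\kappa>0$ and $C$, depending only on $\bar\rho$, such that if $A(\Delta)\le\kappa$, then C.2 holds and the following are true for every $N\ge2$.

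a) For every initial vector, $d_N\le C(A_N+1/N)$.

b) If $\min_jf_j(0)\ge1/(2N)$, then for all $t\ge1$,

$$
\langle d\rangle_t\le C\left(A_N+\frac1N\right)+\frac{CN}{t\,\epsilon_N^2}\,(A_N+\epsilon_N\ln N). \tag{4.2}
$$

In particular, $d_N\to0$ and $\tau_N=o(N/\epsilon_N^2)$ as $N\to\infty$.

In the proof, $c$ and $C$ depend only on $\bar\rho$. They do not depend on $\kappa\le1/4$, which will be taken sufficiently small.

From (2.3), (4.1), and the identity $\epsilon'=2\rho AA'$, we obtain

$$
\epsilon(u)\le\bar\rho A(u)^2,\qquad A(u)^2\le2^{\bar\rho}A(u/2)^2,\qquad |\epsilon(u)-\epsilon(v)|\le2\bar\rho\kappa|A(u)-A(v)|. \tag{4.3}
$$

For small $\kappa$, therefore, C.2 and the last part of Lemma 1 apply. Put $\gamma=\epsilon_N/A_N$. Since $uA'(u)=\epsilon(u)/(2A(u))$,

$$
\epsilon_N\le\kappa\gamma,\qquad uA'(u)\ge c\gamma\quad\text{for }\ \frac1{8N}\le u\le\min\left\{\frac2N,\Delta\right\}. \tag{4.4}
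$$

Also, $H(u/2)-H(u)\ge1/(u\epsilon(u))$, so (2.4) implies

$$
H(u/2)\ge2H(u). \tag{4.5}
$$

Let $\ell(u)=-\ln(1-u)$. On $(0,\Delta]$ we have $\ell(u)\le2u$ and $\ell'\ge1$. Let $f^*$ be the unique solution of

$$
e(1-f^*)^N=1+A(f^*).
$$

We abbreviate $\ell(f_j),A(f_j),\epsilon(f_j)$ by $\ell_j,A_j,\epsilon_j$, using $i$ and $j$ only as station indices, and $\ell(f^*),A(f^*)$ by $\ell^*,A^*$. Since $f^*<1/N$, $N\ell^*=1-\ln(1+A^*)$, and $f^*\ge\ell^*(1-\ell^*/2)$,

$$
\tfrac12\le1-A_N-\tfrac1{2N}\le Nf^*\le N\ell^*\le1. \tag{4.6}
$$

Put $z_j=f_j/f^*$, and define

$$
\Theta(u)=\int_{f^*}^u\frac{\ell(s)-\ell^*}{s^2\epsilon(s)}\,ds,\qquad L=\sum_j\Theta(f_j),\qquad Q=\frac1{N^2}\sum_{i<j}(w_i-w_j)^2.
$$

Our Lyapunov function is

$$
V=mL+L^2+Q.
$$

The first term controls the bulk of the stations. The other two control stations with very small probabilities: $L^2$ when many stations have fallen behind, and $Q$ when few have. The estimates involve the nonnegative quantities

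$$
R=\sum_j(\ell_j-\ell^*)(A_j-A^*),\qquad B=\frac1N\sum_jh(\max\{z_j,\tfrac14\}),\qquad Y=\frac1N\sum_{j:\,z_j<1/4}w_j.
$$

*Lemma 5:* In every state,

$$
R\ge c\gamma B,\qquad Z\le B+2,\qquad Y/8\le L\le C(m+Y+mZ), \tag{4.7}
$$

$$
\frac1{f_j}\le C\epsilon_N(m+w_j),\qquad \frac1N\sum_j\frac1{f_j}\le C\epsilon_N(m+Y), \tag{4.8}
$$

$$
d\le C(B+Y/m+A_N+1/N). \tag{4.9}
$$

*Proof:* By (4.4) and the monotonicity of $A$, the $j$th term of $R$ is at least $c\gamma f^*|z_j-1|\min\{|z_j-1|,1\}$. This is at least $c\gamma N^{-1}h(\max\{z_j,1/4\})$, which gives the bound on $R$. The bound on $Z$ follows from $z\le h(z)+2$.

As a function of $w=H(u)$, $\Theta$ is nonnegative and has derivative $\ell^*-\ell(u)$. If $z_j<1/4$, then (4.5) gives

$$
\Theta(f_j)\ge\tfrac12f^*\,(w_j-H(f^*/2))\ge\tfrac14f^*w_j.
$$

If $z_j\le1$, then $\Theta(f_j)\le w_j/N$, and $w_j\le Cm$ unless $z_j<1/4$. If $z_j>1$, then $\Theta(f_j)\le C\epsilon_N^{-1}\ln z_j\le Cmf_j$. These estimates give the bounds on $L$.

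If $z_j\ge1/4$, then $1/f_j\le8N=8\epsilon_Nm$. Otherwise $\epsilon_Nw_j\ge1/f_j-1/f^*\ge3/(4f_j)$. This proves (4.8). It also shows that $h(z_j)\le1/z_j\le Cw_j/m$ when $z_j<1/4$, so that $N^{-1}\sum_jh(z_j)\le B+CY/m$. Finally, $h(Nf_j)+2\le(h(z_j)+2)/(Nf^*)$, and (4.9) follows from (4.6). ∎

*Lemma 6:* In every state,

$$
\mathcal DV\le-c\gamma(Y+mB)+C\epsilon_Nm.
$$

*Proof:* We begin with $L$. The second derivative of $\Theta$ with respect to $w$ is $u^2\epsilon(u)/(1-u)$. By Taylor's theorem and Lemma 1,

$$
\mathcal DL\le\sum_j(\ell^*-\ell_j)(A_j+1-ep)+C\sum_j\epsilon_j(f_j+f^*).
$$

With $p^*=(1-f^*)^N$, the first sum equals

$$
-R-e(p-p^*)\ln(p/p^*),
$$

which is at most $-R$.

In the second sum, the stations with $z_j\le2$ contribute at most $C\epsilon_N$. If $z_j>2$, then $f_j+f^*\le3(\ell_j-\ell^*)$ and $A_j-A^*\ge c\gamma$. In that case (4.3) and (4.4) give $\epsilon_j\le C\kappa(A_j-A^*)$, so these stations contribute at most $C\kappa R$. For small $\kappa$ we conclude that

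$$
\mathcal DL\le-R/2+C\epsilon_N. \tag{4.10}
$$

Next, the increment of $L$ has magnitude at most $C\sum_j(1+1/z_j)U_j$. The $U_j$ are conditionally independent, so the mean square of this increment is at most

$$
C\Big\{(Z+1)^2+Z+N^{-2}\sum_j1/f_j\Big\}\le C\epsilon_N(m+Y+mZ).
$$

Here we used (4.8) and $Z\le N=\epsilon_Nm$. Together with (4.7) and (4.10), this gives

$$
\mathcal D(L^2)\le-LR+C\epsilon_N(m+Y+mB). \tag{4.11}
$$

For $Q$, consider a pair with $f_i\ge f_j$. The common term $ep$ in (2.6) cancels, and (4.3) gives, for small $\kappa$,

$$
g_j-g_i\le-\tfrac12(A_i-A_j)+C\epsilon_j.
$$

Since $0\le(w_j-w_i)\epsilon_j\le1/f_j$ by (2.4), Lemma 1 yields

$$
\mathcal D\big((w_j-w_i)^2\big)\le-(w_j-w_i)(A_i-A_j)+C/f_j.
$$

Summing over pairs and using (4.8), we have

$$
\mathcal DQ\le-P+C\epsilon_N(m+Y),\qquad P=\frac1{N^2}\sum_{i<j}|w_i-w_j|\,|A_i-A_j|. \tag{4.12}
$$

We claim that $P+LR\ge c\gamma Y$. Suppose first that at least half of the stations have $z_i\ge1/2$. For each such $i$ and each $j$ with $z_j<1/4$, (4.5) gives $w_j-w_i\ge w_j/2$, and (4.4) gives $A_i-A_j\ge c\gamma$. Hence $P\ge c\gamma Y$. In the contrary case, $B\ge h(1/2)/2=1/4$, and (4.7) gives $LR\ge c\gamma Y$. This proves the claim.

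Combining (4.10)–(4.12) with the claim and with $R\ge c\gamma B$, we obtain

$$
\mathcal DV\le-c\gamma(Y+mB)+C\epsilon_N(m+Y+mB).
$$

Since $\epsilon_N\le\kappa\gamma$, the lemma follows for small $\kappa$. ∎

The last lemma disposes of an initial overload.

*Lemma 7:* Suppose that $\min_jf_j(0)\ge1/(2N)$, and let $\sigma=\min\{k:Z(k)\le2\}$. Then $\sigma$ is finite almost surely, and

$$
E\sum_{k<\sigma}d(f(k))\le Cm\ln N,\qquad EV(f(\sigma))\le Cm^2.
$$

*Proof:* If $Z>2$, then $ep-1\le e^{1-Z}-1<-1/2$, and the stations with $f_j\ge1/N$ carry traffic at least $Z/2$. By the Schwarz inequality,

$$
\mathcal DZ=\sum_j\epsilon_jf_j^2(ep-1-A_j)\le-Z^2/(8m).
$$

By concavity, $\mathcal D\ln Z\le-Z/(8m)$ and $\mathcal D(-1/Z)\le-1/(8m)$. One slot can at most halve $Z$, so $Z(\sigma)\ge1$ if $\sigma>0$. Optional stopping gives, from any initial vector,

$$
E\sum_{k<\sigma}Z(k)\le8m\ln N,\qquad E\sigma\le8m.
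$$

By the Markov property, $E\sigma^2\le2E\sum_{k<\sigma}(\sigma-k)\le2(8m)^2$.

Let $X_j=\max_{k\le\sigma\wedge t}w_j(k)$. We have $w_j(0)\le Cm$, $|g_j|\le C$, and, by (4.8), $E[\xi_j^2\mid f]\le C(m+w_j)$. Doob's inequality therefore gives

$$
\|X_j\|_2\le Cm+C\|\sigma\|_2+C\big(E[\sigma(m+X_j)]\big)^{1/2}\le Cm+C\big(m\|X_j\|_2\big)^{1/2}.
$$

Thus $\|X_j\|_2\le Cm$, and we may let $t\to\infty$.

By (4.8), $d\le Z+C(1+Y/m)$. Since $E[\sigma X_j]\le Cm^2$, the first bound follows. At time $\sigma$ we have $Q\le N^{-1}\sum_jX_j^2$ and, by (4.7), $L\le C(m+N^{-1}\sum_jX_j)$. This gives the second bound. ∎

*Proof of Proposition 2:* Sum the inequality of Lemma 6 over $t$ slots, and use $V\ge0$, (4.9), and $\epsilon_N/\gamma=A_N$. The result is

$$
\sum_{k<t}Ed(f(k))\le Ct\left(A_N+\frac1N\right)+\frac{CV(f(0))}{\gamma m}. \tag{4.13}
$$

This proves a). For b), apply Lemma 7 up to time $\sigma$, and apply (4.13) to the $t$ slots that follow. The total cost is at most $Ct(A_N+1/N)+Cm\ln N+Cm/\gamma$, which is (4.2).

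Finally, $A_N\to0$, and for large $N$

$$
\tfrac12\epsilon_N\ln N\le\int_{1/N}^{1/\sqrt N}\frac{\epsilon(u)}u\,du\to0.
$$

The last assertion follows. ∎

The two propositions together determine the achievable settling times.

*Corollary:* Let $T$ be positive, nondecreasing, and continuously differentiable on $[1,\infty)$, with $xT'(x)/T(x)\to0$. There is a strategy (2.1) satisfying C.1 and C.2 for which $\tau_N=O(NT(N))$ as $N\to\infty$ if and only if

$$
\sum_nT(2^n)^{-1/2}<\infty.
$$

When the sum is finite, the strategy can be chosen so that also $d_N\to0$.

*Proof:* Necessity is (3.2). For sufficiency, apply Proposition 2 to $\epsilon(u)=\theta\,T(1/u)^{-1/2}$, where $\theta$ is a small constant. ∎

## V. EXAMPLES

*Example 1—Constant Step Size:* Condition (3.1) fails, so no bias satisfying C.2 keeps $d_N$ bounded. More is true for biases like those of [6], including the linear and square-root biases studied there numerically.

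*Proposition 3:* Let $\epsilon$ be constant, and let $A\ge0$ satisfy C.2 and $A(0+)=0$. There is an $N_0$ such that, for every $N\ge N_0$ and every initial vector,

$$
\limsup_{t\to\infty}\Big\langle\sum_j1/f_j\Big\rangle_t=\infty.
$$

*Proof:* Put $W_j=1/f_j=\epsilon w_j+1/\Delta$, and suppose that $\langle W_j\rangle_t\le M$ for all $j$ and $t$. In this proof, $\langle\cdot\rangle$ denotes $\langle\cdot\rangle_t$ further averaged over ordered pairs $i\ne j$. The constants $c$ and $C$ depend only on the strategy.

For each $t$ there is an $s\in[N,Ne^{\Lambda M+1}]$ such that

$$
s\,\langle1\{\Lambda W_j>s\}\rangle\le1, \tag{5.1}
$$

since otherwise integration over $s$ would give $\Lambda M\ge\Lambda M+1$. Let $X_j=\min\{W_j,s\}$.

The truncation can only reduce $Z$. Since $A\ge0$ and $ep\sum_if_i^2\le Ze^{1-Z}\le1$,

$$
\mathcal DZ\le\epsilon\Big(1-\sum_if_i^2\Big),\qquad \mathcal D(X_jZ)\le\epsilon X_j\Big(1-\sum_if_i^2\Big)+CN.
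$$

The second inequality uses $E[|\xi_j|\mid f]\le C$ and $Z\le N$. Both $Z$ and $X_jZ$ are bounded uniformly in $t$, so for large $t$

$$
\langle f_j^2\rangle\le2/N,\qquad \langle X_jf_i^2\rangle\le C(1+\langle X_j\rangle/N). \tag{5.2}
$$

The first bound and Markov's inequality imply

$$
\langle X_j\rangle\ge\sqrt N/4. \tag{5.3}
$$

The functions $a$ and $b$ have limits at zero. Given $\eta>0$, Lemma 1 therefore provides a $\delta\in(0,1)$, independent of $N$, such that

$$
|g_i-g_j|\le\eta+C\delta^{-2}(f_i^2+f_j^2).
$$

As $u\to0$, $G^+\to e-1$ and $G^-\to-1$. By (2.7), we may thus also assume that a transmission changes $W_j$ by at least $cW_j$ whenever $f_j\le\delta$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=1_{[-s,s]}$, and expand the increment of $\psi(W_j-W_i)$ to first order. We have $|\psi'(W_j-W_i)|\le X_i+X_j$ and $X_jf_j^2\le1$. By (5.2), the linear term has average at least

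$$
-C\eta\langle X_j\rangle-C\delta^{-2}(1+\langle X_j\rangle/N).
$$

The remainder is nonnegative. If $W_i,W_j\le s/\Lambda$ and $f_j\le\delta$, its mean is at least $cf_j(1-f_i)W_j^2\ge cX_j$. By (5.1), its average is at least $c(\langle X_j\rangle-\delta^{-1}-2)$.

Let $t\to\infty$ along a sequence on which $\sum_jEW_j(t)$ is bounded. Since $0\le\psi(x)\le s|x|$, the average drift of $\psi(W_j-W_i)$ tends to zero. For large $t$ in this sequence,

$$
c\langle X_j\rangle\le C\eta\langle X_j\rangle+C\delta^{-2}(1+\langle X_j\rangle/N).
$$

Choose $\eta$ small, which fixes $\delta$. For all sufficiently large $N$ we obtain $\langle X_j\rangle\le C\delta^{-2}$, contradicting (5.3). ∎

There is no conflict with the stability theorem of [6], since $N_0$ depends on $\epsilon$.

*Example 2—Logarithmic Step Size:* Take

$$
\epsilon(u)=\theta\,(\ln(1/u))^{-1-\beta}.
$$

If $\beta=0$, Proposition 1 shows that no bias satisfying C.2 gives bounded cost. If $\beta>0$, then (4.1) becomes

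$$
A(u)=\sqrt{\theta/\beta}\;(\ln(1/u))^{-\beta/2},
$$

and for small $\theta$ Proposition 2 gives

$$
d_N=O\big((\ln N)^{-\beta/2}\big),\qquad \tau_N=O\big(N(\ln N)^{2+3\beta/2}\big).
$$

The Corollary locates the boundary more finely. Under C.1 and C.2, a settling time of $O(N(\ln N)^2(\ln\ln N)^q)$ is achievable if and only if $q>2$.

The lower bounds concern strategies whose only memory is the transmission probability. They make no claim about stations that count slots or keep further variables, and so could signal to one another through the pattern of their collisions.
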